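# Sequential Monte Carlo with a horizon-free number of Markov transitions per step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove finite sample error bounds for sequential Monte Carlo (SMC) along a path of $S$ distributions. For the standard algorithm, we replace the $L_2$ condition of Marion, Mathews and Schmidler by a weaker overlap condition, and we separate the cost of accuracy from the cost of path length. We then modify the resampling step by arranging the particles in small groups on a ring. If adjacent distributions are at $L_2$ distance at most $1/\mathcal E$ and the kernels have spectral gap $\rho$, the new scheme reaches a fixed accuracy with $O(\log S/\mathcal E)$ particles and $O(\log(2/\mathcal E)/\rho)$ transitions per particle and step. The second number does not depend on $S$, and both are optimal among all resampling schemes. The modification is needed: in the worst case, multinomial resampling requires $\Omega(\log S/\rho)$ transitions per step, even with $\exp(S^{0.9})$ particles.

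## 1. Introduction

An SMC sampler [1] approximates a target $\pi$ by carrying $N$ particles along a path $\mu_0,\dots,\mu_S=\pi$. At each step it reweights the particles, resamples them, and applies $t$ Markov transitions to each. Marion, Mathews and Schmidler [2, Theorem 1], building on [3], give the sufficient conditions
$$
N\ge \log(128S)\max\Big\{\frac{18}{\mathcal E},\frac1{2\epsilon^2}\Big\},\qquad t\ge\max_s\tau_s\Big(\frac1{8NS},2\Big) \tag{1.1}
$$
for error at most $\epsilon$ with probability $3/4$. Here $1/\mathcal E$ bounds the $L_2$ distance between adjacent distributions and $\tau_s$ is a warm-start mixing time. For kernels with spectral gap $\rho$, this gives $t$ of order $\log(NS)/\rho$.

The best subsequent bounds we know under such hypotheses are those of Le Fay, Chopin and Vihola [4] for waste-free SMC [5]. For reversible kernels and $\mathcal E=1/2$, they reduce the total number of transitions to $O((S+\epsilon^{-2})\log S/\rho)$. Their chains still have length of order $\log S/\rho$ at every step. Stability with a fixed amount of mixing per step is known under additional hypotheses, such as bounded weights together with hyperboundedness [6, 7], or drift and minorization conditions [8].

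This paper determines when the factor $\log S$ in $t$ is needed. We first strengthen (1.1) for the unmodified algorithm (Theorem 1). Our main result, Theorem 2, then removes $S$ from $t$ by changing only the resampling step, and keeps $N$ logarithmic in $S$. Theorem 3 shows that multinomial resampling cannot achieve this. Theorem 4 shows that no resampling scheme can improve on the resulting orders of $N$ and $t$. Section 3 compares the complexities, and the proofs of the theorems are in the appendix.

## 2. Sequential Monte Carlo error bounds

### 2.1 Notation

Let $\mu_0,\dots,\mu_S$ be probability measures on a standard Borel space with $\mu_s\ll\mu_{s-1}$, and put $w_s=d\mu_s/d\mu_{s-1}$. The algorithms below are unchanged when $w_s$ is multiplied by a constant, so they need no normalizing constants. Each Markov kernel $K_s$ leaves $\mu_s$ invariant. We write $\|\cdot\|_s$ for the norm of $L_2(\mu_s)$. Following [2], the *$L_2$ distance* of step $s$ is $\mu_{s-1}(w_s^2)$.

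**Mixing times.** A measure $\nu$ is *$\omega$-warm* for $\mu$ if $\nu\le\omega\mu$. Let $\tau_s(\xi,\omega)$ be the least $t$ such that $\sup_A|\nu K_s^t(A)-\mu_s(A)|\le\xi$ for every probability measure $\nu$ that is $\omega$-warm for $\mu_s$.

**Work and depth.** The *work* of an algorithm is its total number of Markov transitions. Its *depth* is the largest number of transitions along one line of descent. Depth is the part of the work that cannot be done in parallel.

### 2.2 Sequential Monte Carlo

*Standard SMC* starts with $N$ independent draws from $\mu_0$. At step $s=1,\dots,S$ it draws $N$ points independently from the current particles, with probabilities proportional to $w_s$, and moves each independently by $K_s^t$. The estimate $\hat f$ is the average of $f$ over the final particles. Here and below, a run in which all weights vanish counts as a failure.

### 2.3 Ring resampling

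*Ring SMC* uses $M$ *islands*, indexed by $\mathbb Z_M$, and a tolerance $R\ge1$. Each island starts with $n$ independent draws from $\mu_0$, so that $N=Mn$. Step $s$ has three parts.

1. Let $W_i$ be the sum of $w_s$ over the particles of island $i$, with $W_i=0$ if the island is empty. Let $\bar W$ be the $\lceil M/2\rceil$-th smallest of these sums. Island $i$ *passes* if $W_i>0$ and $W_i\ge\bar W/R$.
2. The *donor* of island $i$ is island $i$ if it passes, and otherwise island $i-1$ if that one passes. If neither passes, island $i$ is empty after this step.
3. Independently, each island with a donor draws $n$ points from the donor's particles by multinomial resampling with weights $w_s$, and moves each by $K_s^t$.

The last step may use other values $n',t'$ in place of $n,t$. The estimate $\hat f$ is the average of $f$ over all final particles. For $M=1$ this is standard SMC.

Islands [9] and exchanges between neighboring processors [10, 11] are familiar from parallel particle filtering. Unlike those methods, ring SMC neither weights nor selects islands in proportion to their total weight. A large weight earns an island nothing, and the descendants of an island spread by at most one site per step.

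### 2.4 Error bounds for SMC

We make the following assumption on the path.

**AS1.** There are $a,b\ge1$ such that, for each $s$, some probability measure is both $a$-warm for $\mu_{s-1}$ and $b$-warm for $\mu_s$. Equivalently, $\mu_{s-1}(\min\{a,bw_s\})\ge1$.

**Lemma 1.** *Each of the following conditions, imposed for all $s$, implies AS1.*

- *(a) $\mu_{s-1}(w_s^2)\le1/\mathcal E$, with $a=1/\mathcal E$ and $b=2$.*
- *(b) $\sup_A|\mu_s(A)-\mu_{s-1}(A)|\le1-\alpha$, with $a=b=1/\alpha$.*
- *(c) $D_{\rm KL}(\mu_{s-1}\|\mu_s)\le D$, with $a=2$ and $b=2e^{2D+1}$.*

*Proof.* For (a), use $\min\{a,2w\}\ge2w-w^2/a$. For (b), use $\mu_{s-1}(\min\{1,w_s\})\ge\alpha$. For (c), the inequality $(\log w)_+\le w/e$ gives $\mu_{s-1}((-\log w_s)_+)\le D+1/e$. By Markov's inequality, $w_s\ge e^{-2D-1}$ on a set of $\mu_{s-1}$-measure at least $1/2$. ∎

**Theorem 1 (Error bound for standard SMC).** *Assume AS1 and fix $\epsilon,\delta\in(0,1)$. Let*

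1. $N\ge\max\{16a\log(4S/\delta),\ 8\epsilon^{-2}\log(8/\delta)\}$,
2. $t\ge\max_s\tau_s\big(\delta/(4NS),\,4b\big)$.

*Then for every measurable $f$ with $|f|\le1$, we have $|\hat f-\pi(f)|\le\epsilon$ with probability at least $1-\delta$.*

The proof is in Appendix A.1. If $\nu$ is $8$-warm then $(\nu+6\mu_s)/7$ is $2$-warm, so $\tau_s(\xi,8)\le\tau_s(\xi/7,2)$. Lemma 1(a) therefore recovers (1.1) up to absolute constants, without the factor $\log S$ on $\epsilon^{-2}$. The theorem also covers paths with infinite $L_2$ distances.

The argument of [2, 3] couples all particles to an independent sample, and [4, Theorem 2.2] restates its conclusion with the larger $\beta$-mixing time in place of $\tau_s$. We keep the warmness argument of [3], but control only one-particle marginals, as [4] do for waste-free SMC. The warm-start mixing time then suffices.

### 2.5 Error bounds for ring SMC

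Our main result uses a spectral gap, as do the complexity bounds in [2, Section 3] and the waste-free bounds in [4]. Reversibility is not required.

**AS2.** There is $\rho\in(0,1]$ such that $\|K_sg-\mu_s(g)\|_s\le(1-\rho)\|g-\mu_s(g)\|_s$ for all $s$ and all $g\in L_2(\mu_s)$.

**Theorem 2 (Error bound for ring SMC).** *Assume AS1 and AS2. Fix $\epsilon,\delta\in(0,1)$, $M\ge1$ and $\gamma\ge12+\frac4M\log(4S/\delta)$. Let*

1. *$n\ge2a\gamma$ and $R=2bn^2e^\gamma$,*
2. $t\ge t_0:=\rho^{-1}\big(3\gamma+\log(bn^3)\big)$,
3. *$Mn'\ge16\epsilon^{-2}\log(8/\delta)$ and $t'\ge t_0+\rho^{-1}\log(1/(\epsilon\delta))$.*

*Then for every measurable $f$ with $|f|\le1$, we have $|\hat f-\pi(f)|\le\epsilon$ with probability at least $1-\delta$.*

Take $M=\lceil\log(4S/\delta)\rceil$, $\gamma=16$ and $n=\lceil32a\rceil$. Under the $L_2$ condition of [2], this gives
$$
N=O\Big(\frac{\log(4S/\delta)}{\mathcal E}\Big),\qquad t=O\Big(\frac{\log(2/\mathcal E)}{\rho}\Big). \tag{2.1}
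$$
Thus $t$ depends on none of $S$, $\epsilon$ and $\delta$. We have not optimized the constants.

With these parameters an island may fail with constant probability at each step, so the proof (Appendix A.2) must show that failures are repaired. From the spectral gap we construct a drift function, which shows that a faulty line of descent has a geometrically bounded lifetime. On a ring, the number of islands it can reach is at most linear in that lifetime. The damage is then dominated by Stavskaya's cellular automaton, which we control with a version of the Peierls argument used by Toom [12].

### 2.6 Lower bounds

**Theorem 3 (Lower bound for standard SMC).** *Let $S$ exceed an absolute constant, and let*
$$
0<\rho\le\tfrac12,\qquad 1\le t\le\frac{\log S}{100\rho},\qquad 1\le N\le\exp(S^{0.9}).
$$
*There are a path with positive weights and $L_2$ distances at most $2$, kernels satisfying AS2, and an indicator function $f$, for which standard SMC gives $\hat f-\pi(f)\ge3/4$ with probability at least $4/5$. This remains true for any prescribed numbers of particles and transitions in the last step.*

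On these same problems, ring SMC succeeds with $N=O(\log S)$ and $t=O(1/\rho)$. The next result shows that (2.1) cannot be improved in general.

**Theorem 4 (Lower bounds for all resampling schemes).** *Let $\mathcal E,\rho\in(0,1/2]$. There are a path with $L_2$ distances $1/\mathcal E$ and a set $A$ with $\pi(A)=1$ such that each of the following holds for suitable kernels satisfying AS2.*

- *(a) Suppose an algorithm starts with $N$ independent draws from $\mu_0$. At step $s$ it selects $N$ starting points from its current particles by any rule, and moves them independently by $K_s^t$, $t\ge1$. The last step may use any number of points. If $N\le\log S/(2\mathcal E)$, then some final particle lies in $A$ with probability at most $1/e$.*
- *(b) Suppose an algorithm draws $N$ points from $\mu_0$ and creates every other point by applying one of the kernels to an earlier point. If its depth is at most $S\log(1/\mathcal E)/(8\rho)$, then it finds a point of $A$ with probability at most $N\mathcal E^{S/2}$.*

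The proofs are in Appendices A.3 and A.4. The kernels used for Theorems 3 and 4(b) are not reversible, which (1.1) and our upper bounds allow.

## 3. Path selection and complexity

Each island may also keep the intermediate states of a single chain, as in waste-free SMC [5]. This gives the following bound, proved in Appendix A.5.

**Corollary 1.** *Under AS1 and AS2, a variant of ring SMC estimates $\pi(f)$, $|f|\le1$, to within $\epsilon$ with probability at least $3/4$. Its work and depth are respectively*
$$
O\Big(\frac{(a+\log b)\,S\log(2S)+\epsilon^{-2}}\rho\Big)\qquad\text{and}\qquad O\Big(\frac{(a+\log b)\,S+\epsilon^{-2}}\rho\Big).
$$

The table compares orders for $\mathcal E=1/2$, $\delta=1/4$, $S\ge2$ and $\epsilon\le1/2$.

| Bound | $\rho\times$ work | $\rho\times$ depth |
|---|---|---|
| Standard SMC, (1.1) | $S\epsilon^{-2}\log S\,\log(S/\epsilon)$ | $S\log(S/\epsilon)$ |
| Greedy waste-free SMC [4, Theorem 3.4] | $(S+\epsilon^{-2})\log S$ | $(S+\epsilon^{-2})\log S$ |
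| Theorem 2 | $S\log S+\epsilon^{-2}\log(1/\epsilon)$ | $S+\log(1/\epsilon)$ |
| Corollary 1 | $S\log S+\epsilon^{-2}$ | $S+\epsilon^{-2}$ |

At fixed $\epsilon$, our work has the same order as in [4]. The gains over [4] are the optimal depth, the removal of $\log S$ from the accuracy term, and the weaker hypotheses.

Section 3 of [2] contrasts SMC, whose bound is linear in a forward $L_2$ distance, with MCMC, whose bound is logarithmic in the reverse one. By Lemma 1, our bounds can use whichever direction is more favorable. Part (a) gives the forward dependence. Part (c) gives the reverse one, because $D_{\rm KL}(\mu_{s-1}\|\mu_s)$ is at most the logarithm of the reverse $L_2$ distance.

### 3.1 Gaussian example

Take the Gaussian target of [2] with unit precision, and the path $\mu_s=N_d(\frac sS\theta1_d,I_d)$. Put $\Delta^2=\theta^2d/S^2$. Under $\mu_{s-1}$, the log weight is $N(-\Delta^2/2,\Delta^2)$.

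The $L_2$ distance is $e^{\Delta^2}$, so (1.1) asks for a number of particles exponential in $\theta^2d/S^2$. On the other hand, AS1 holds with $a=2$ and $b=2e^{\Delta^2/2}$. At fixed accuracy, Theorems 1 and 2 both need only $O(\log S)$ particles. Theorem 2 gives work $O((S+\theta^2d/S)\log S/\rho)$ for every $S\ge2$, so a path that is too coarse incurs only a polynomial cost.

## 4. Conclusion

Under an $L_2$ bound and a spectral gap, the factor $\log S$ in the number of transitions per step is unavoidable for multinomial resampling with at most $\exp(S^{0.9})$ particles. Ring resampling removes it and attains the optimal number of particles and the optimal depth together. Theorem 4(a) concerns a fixed number of particles per step. We leave open whether adaptive allocation of effort can bring the total work below $S\log S/\rho$.

## Appendix A. Proofs of the theorems

### A.1 Proof of Theorem 1

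Put $\omega=4b$, $\xi=\delta/(4NS)$ and $P_s=K_s^t$.

**Lemma 2.** *Let $\nu\le\omega\mu_s$ have mass at most one. Then $(\nu P_s-\mu_s)_+$ has mass at most $\xi$, and $\nu\big((\mu_s(g)-P_sg)_+\big)\le2\xi$ whenever $0\le g\le1$.*

*Proof.* Some convex combination of $\nu$ and $\omega\mu_s$ is a probability measure. It dominates $\nu$ and is $\omega$-warm, which gives the first claim.

For the second, let $A=\{P_sg<\mu_s(g)\}$ and $\nu'=\frac12\nu|_A+(1-\frac12\nu(A))\mu_s$. This probability measure is $\omega$-warm because $\omega\ge2$. Hence
$$\tfrac12\nu\big((\mu_s(g)-P_sg)_+\big)=\mu_s(g)-\nu'P_sg\le\xi. \qquad ∎$$

Let $\zeta_s$ be the weighted empirical measure from which step $s$ resamples. Given the past, the particles $X_s^1,\dots,X_s^N$ are independent with law $\nu_s=\zeta_sP_s$, where $\nu_0=\mu_0$. Put $g_s=\min\{1,bw_{s+1}/a\}$, so that $\mu_s(g_s)\ge1/a$ by AS1.

We construct decreasing events $C_0,\dots,C_{S-1}$ such that
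$$
\mathbb E[\zeta_{s+1}(\cdot);C_s]\le\omega\mu_{s+1}. \tag{A.1}
$$
Let $C_{-1}$ be the whole sample space. Given $C_{s-1}$, let $h_s$ be the density of $\Pr(X_s^j\in\cdot\,,C_{s-1})$ with respect to $\mu_s$. Then $h_0=1$. For $s\ge1$, Lemma 2 and (A.1) at the previous step give $\mu_s((h_s-1)_+)\le\xi$.

Using auxiliary randomness, *mark* particle $j$ with probability $(1-1/h_s(X_s^j))_+$. Define
$$
C_s=C_{s-1}\cap\{\text{no particle of step $s$ is marked}\}\cap\Big\{\frac1N\sum_jg_s(X_s^j)\ge\frac1{4a}\Big\}.
$$
Then $\Pr(X_s^j\in\cdot\,,C_s)\le\min\{h_s,1\}\mu_s\le\mu_s$. On $C_s$ the average of $w_{s+1}$ is at least $1/\omega$. So for $\phi\ge0$,
$$
\mathbb E[\zeta_{s+1}(\phi);C_s]\le\omega\mu_s(w_{s+1}\phi)=\omega\mu_{s+1}(\phi),
$$
which is (A.1).

The event $C_{s-1}\setminus C_s$ can occur in three ways.

- Some particle is marked. This has probability at most $N\mu_s((h_s-1)_+)\le N\xi$.
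- $\nu_s(g_s)<1/(2a)$. By (A.1), Lemma 2 and Markov's inequality, this has probability at most $4a\xi\le N\xi/4$.
- $\nu_s(g_s)\ge1/(2a)$, but the sample mean is below $1/(4a)$. By Chernoff's bound, this has probability at most $e^{-N/(16a)}\le\delta/(4S)$.

The first two are impossible at $s=0$.

Finally, Lemma 2 applied to $(1\pm f)/2$ gives $\mathbb E[|\nu_S(f)-\pi(f)|;C_{S-1}]\le8\xi$. So the probability that $C_{S-1}$ occurs and $|\nu_S(f)-\pi(f)|>\epsilon/2$ is at most $16\xi/\epsilon\le N\xi$. By Hoeffding's inequality, $|\hat f-\nu_S(f)|>\epsilon/2$ has conditional probability at most $2e^{-N\epsilon^2/8}\le\delta/4$. The total failure probability is at most $\frac54SN\xi+\frac\delta4+\frac\delta4<\delta$. ∎

### A.2 Proof of Theorem 2

Set
$$
\kappa=e^{-\gamma},\quad \theta_-=\frac1{2b},\quad\theta_+=\frac{n^2}\kappa,\quad\theta=\frac{\theta_-}R,\quad\Lambda=\theta^{-1/2}=\frac{2bn}{\sqrt\kappa},\quad\lambda=\frac{\kappa^3}{bn^3}.
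$$
Then $R=\theta_+/\theta_-$, and the hypotheses give
$$
(1-\rho)^t\le\lambda,\qquad\Lambda\lambda\le\frac{\kappa^2}{2n^2},\qquad(2^{17}\kappa)^{M/4}\le\frac\delta{4S}. \tag{A.2}
$$

We analyze an auxiliary algorithm in which $\bar W$ is replaced by the nearest point of $[\theta_-,\theta_+]$. Its passing threshold always lies in $[\theta,\theta_-]$. We will show that, with high probability, the replacement never changes $\bar W$. On that event the two algorithms coincide when run with the same randomness.

A *node* $u=(s,i)$ is island $i$ after step $s$, and $s$ is its *row*. An occupied node has particles $X_u^j$ and, if $s\ge1$, a donor $u^-$ in row $s-1$. For $s<S$ put
$$
W_u=\sum_jw_{s+1}(X_u^j),\qquad\zeta_u=\frac1{W_u}\sum_jw_{s+1}(X_u^j)\,\delta_{X_u^j}\quad\text{when }W_u>0.
$$
Let $\mathcal F_s$ be the history through row $s$, with $\mathcal F_{-1}$ trivial. The donors for row $s$ are $\mathcal F_{s-1}$-measurable, and the nodes of row $s$ are independent given $\mathcal F_{s-1}$.

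Normalized weights are at most one, so they are bounded by their square roots. Thus, for $\phi\ge0$,
$$
1\{W_u\ge\theta\}\,\zeta_u(\phi)\le\Lambda\sum_j(\sqrt{w_{s+1}}\,\phi)(X_u^j),\qquad\|\sqrt{w_{s+1}}\,\phi\|_s=\|\phi\|_{s+1}. \tag{A.3}
$$
These two facts take the place of an upper bound on the weights.

#### The drift function

Let $G_s=\{w_{s+1}\ge\theta_-\}$. By AS1, $1\le a\mu_s(G_s)+1/2$, so $\mu_s(G_s)\ge1/(2a)$. Write $\Delta_sg=K_s^tg-\mu_s(g)$. Starting from $V_S=0$, define backwards
$$
g_s=1\{w_{s+1}>n/\kappa\}+\Lambda\sqrt{w_{s+1}}\,V_{s+1}\quad(0\le s<S),
$$
$$
V_s=\frac n\kappa\big(|\Delta_s1_{G_s}|+|\Delta_sg_s|\big)\quad(1\le s<S).
$$
A function with values in $[0,1]$ has standard deviation at most $1/2$. So AS2 and (A.3) give
$$\|V_s\|_s\le\frac{n\lambda}\kappa\big(1+\Lambda\|V_{s+1}\|_{s+1}\big).$$
Backward induction with (A.2) yields $\Lambda\|V_s\|_s\le\kappa/n$. Together with Markov's inequality, this gives $\mu_s(g_s)\le2\kappa/n$.

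Define the *defect* of an occupied node $u$ in row $s<S$ by
$$
Y_u=1\{W_u\notin[\theta_-,\theta_+]\}+1\{W_u\ge\theta\}\,\zeta_u(V_{s+1}).
$$

**Lemma 3.** *If $u$ is an occupied node in row $s<S$, then $\mathbb E[Y_u\mid\mathcal F_{s-1}]\le4\kappa\max\{1,Y_{u^-}\}$, where $Y_{u^-}=0$ for $s=0$.*

*Proof.* If $W_u<\theta_-$, no particle of $u$ lies in $G_s$. If $W_u>\theta_+$, some particle has weight above $n/\kappa$. With (A.3), this gives
$$
Y_u\le1\{\text{no }X_u^j\text{ lies in }G_s\}+\sum_jg_s(X_u^j). \tag{A.4}
$$
Given $\mathcal F_{s-1}$, the particles of $u$ are independent with law $\nu=\zeta_{u^-}K_s^t$, or $\nu=\mu_0$ if $s=0$. The right side of (A.4) has conditional mean $(1-\nu(G_s))^n+n\nu(g_s)$.

With $\mu_s$ in place of $\nu$, this is at most $e^{-n/(2a)}+2\kappa\le3\kappa$. For $s\ge1$, returning to $\nu$ adds at most
$$
n\,\zeta_{u^-}\big(|\Delta_s1_{G_s}|+|\Delta_sg_s|\big)=\kappa\,\zeta_{u^-}(V_s)\le\kappa Y_{u^-}.
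$$
The last step holds because a donor has $W_{u^-}\ge\theta$. ∎

#### Faulty lines of descent

In rows $0,\dots,S-1$, call a node *faulty* if it is occupied and $Y_u\ge1$. Call it *bad* if it is faulty or empty. A node that is not bad has $W_u\in[\theta_-,\theta_+]$ and passes the next test.

A *track* of length $\ell$ is a sequence of nodes $(r,i_0),\dots,(r+\ell-1,i_{\ell-1})$ with $i_{k+1}-i_k\in\{0,1\}$. It is a *fault line* if:

- all its nodes are faulty;
- each node is the donor of the next;
- its first node is in row $0$ or has a donor that is not faulty.

Tracing donors backwards shows that every faulty node lies on a fault line, and that fault lines with different first nodes are disjoint.

To a fault line of length $\ell$ starting at $(r,i)$, attach the segment $\{r\}\times[i-\ell+1,i+\ell-1]$, taken modulo $M$. Let $E$ be the union of all these segments. Put $\eta=\sqrt{128\kappa}$, so that $\eta\le1/32$ by (A.2).

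**Lemma 4.** *For every fixed set $A$ of nodes, $\Pr(A\subseteq E)\le\eta^{|A|}$.*

*Proof.* Fix disjoint tracks with $k$ nodes in total. We first show that
$$
\Pr(\text{all of them are fault lines})\le(4\kappa)^k. \tag{A.5}
$$
Let $U_s$ be the set of their nodes in row $s$. Let $I_s$ indicate that all requirements on their nodes in rows up to $s$ hold, and put $Z_s=I_s\prod_{u\in U_s}Y_u$, with $Z_{-1}=1$.

The variable $Z_s$ vanishes unless $I_{s-1}=1$ and the nodes of $U_s$ have donors of the required kind. This event is in $\mathcal F_{s-1}$. On it, each factor $\max\{1,Y_{u^-}\}$ with $u\in U_s$ is either $1$ or the defect of the preceding node on the track of $u$. All defects in $U_{s-1}$ are at least $1$, so the product of these factors is at most $Z_{s-1}$. Lemma 3 and conditional independence give
$$\mathbb E[Z_s\mid\mathcal F_{s-1}]\le(4\kappa)^{|U_s|}Z_{s-1}.$$
Since $I_{S-1}\le Z_{S-1}$, (A.5) follows.

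Suppose now that $A\subseteq E$. Choose a longest fault line from each first node, and keep those whose segments meet $A$. Their first nodes and lengths form a set of pairs $(u,\ell)$ with distinct $u$ and $\sum\ell\ge|A|/2$. At most $2^\ell$ tracks correspond to each pair. By (A.5), a given set of pairs arises with probability at most
$$
\prod(8\kappa)^\ell\le(32\kappa)^{|A|/2}\prod4^{-\ell}.
$$
For each $\ell$, at most $(2\ell-1)|A|$ pairs have a segment meeting $A$. Summing over all sets of such pairs,
$$
\Pr(A\subseteq E)\le(32\kappa)^{|A|/2}\exp\Big(|A|\sum_{\ell\ge1}(2\ell-1)4^{-\ell}\Big).
$$
The series equals $5/9<\log2$, which proves the lemma. ∎

#### Repair on the ring

**Lemma 5.** *Let $\Omega$ be the event that each of the rows $0,\dots,S-1$ has fewer than $M/2$ bad nodes. Then $\Pr(\Omega^c)\le\delta/2$.*

*Proof.* Let $E_s\subseteq\mathbb Z_M$ be row $s$ of $E$. For $B\subseteq\mathbb Z_M$, let $\Phi(B)=\{i:i-1\in B,\ i\in B\}$. Define
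$$
B_{-1}=\emptyset,\qquad B_s=E_s\cup\Phi(B_{s-1}).
$$

We claim that $B_s$ contains every bad site of row $s$. Consider a fault line of length $\ell$ from $(r,i)$. For $j<\ell$, the set $B_{r+j}$ contains $[i-\ell+1+j,i+\ell-1]$. This interval contains $[i,i+j]$, and so contains the site of the line in that row. This covers the faulty nodes. If $(s,i)$ is empty, then $(s-1,i-1)$ and $(s-1,i)$ are both bad, and the claim follows by induction.

Let $\sigma$ be the first $s$ with $|B_s|\ge M/2$, and fix $s<S$. If $\sigma=s$ and $B_s=\mathbb Z_M$, then $|E_s|>M/2$. By Lemma 4 this has probability at most $2^M\eta^{M/2}$.

Otherwise, on $\{\sigma=s\}$ all of $B_0,\dots,B_s$ are proper subsets of the ring. Each is a disjoint union of maximal arcs, and $\Phi$ deletes the first site of each arc. A maximal arc $I$ of $B_r$ is partitioned, in order, into pieces of two kinds:

- nonempty sets $\Phi(J)$, where $J$ is a maximal arc of $B_{r-1}$;
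- single sites of $E_r\setminus\Phi(B_{r-1})$.

Make these arcs $J$ and these sites the ordered children of $I$, and repeat the construction for each $J$. The result is a plane tree whose internal vertices are arcs and whose leaves are distinct nodes of $E$. Different maximal arcs of $B_s$ have disjoint sets of leaves.

The length of an arc equals its number of leaf children plus $\sum_J(|J|-1)$, summed over its other children. This has two consequences. First, the shape of the tree determines all lengths, so together with the root arc it determines the positions of all leaves. Second, a tree with root $I$ and $k$ other internal vertices has $|I|+k$ leaves and $|I|+2k$ edges.

There are at most $4^j$ plane trees with $j$ edges. For a proper subset $A$ of the ring, take the product over its maximal arcs $I$ and apply Lemma 4 to the set of all leaves:
$$
\Pr(\sigma=s,\ B_s=A)\le\prod_I\sum_{k\ge0}4^{|I|+2k}\eta^{|I|+k}\le\prod_I2(4\eta)^{|I|}\le(8\eta)^{|A|}.
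$$
Summing over $|A|\ge M/2$, adding the case of the full ring, and summing over $s$, we obtain
$$
\Pr(\Omega^c)\le2S(32\eta)^{M/2}=2S(2^{17}\kappa)^{M/4}\le\delta/2. \qquad ∎
$$

On $\Omega$, more than half of the weight sums in each row lie in $[\theta_-,\theta_+]$, and hence so does $\bar W$. The auxiliary algorithm therefore coincides with ring SMC on $\Omega$. Moreover, more than $M/2$ nodes of row $S$ are then occupied.

#### The final estimate

With sums over the occupied nodes of row $s$, define the sub-probability measures
$$
\tilde m_s=\frac1M\,\mathbb E\sum_u\zeta_{u^-}\quad(1\le s\le S),\qquad m_s=\frac1{Mn}\,\mathbb E\sum_u\sum_j\delta_{X_u^j}\quad(0\le s<S).
$$
We claim that for $\phi\ge0$,
$$
m_s(\phi)\le2\|\phi\|_s,\qquad\tilde m_s(\phi)\le4n\Lambda\|\phi\|_s. \tag{A.6}
$$
The first bound holds for $m_0=\mu_0$. A node is a donor at most twice, so (A.3) gives
$$\tilde m_{s+1}(\phi)\le2n\Lambda\,m_s(\sqrt{w_{s+1}}\,\phi).$$
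Thus the first bound at $s$ implies the second at $s+1$. In turn, the second bound at $s$ gives
$$
m_s(\phi)=\tilde m_s(K_s^t\phi)\le\mu_s(\phi)+\tilde m_s(|\Delta_s\phi|)\le(1+4n\Lambda\lambda)\|\phi\|_s\le2\|\phi\|_s.
$$
This proves (A.6).

On $\Omega\in\mathcal F_{S-1}$, let $\bar f=\mathbb E[\hat f\mid\mathcal F_{S-1}]$. By (A.6) and the choice of $t'$,
$$
\mathbb E[|\bar f-\pi(f)|;\Omega]\le2\tilde m_S\big(|K_S^{t'}f-\pi(f)|\big)\le8n\Lambda\lambda\,\epsilon\delta\le\epsilon\delta/8.
$$
Hence $\Pr(\Omega,\ |\bar f-\pi(f)|>\epsilon/2)\le\delta/4$.

On $\Omega$, the estimate averages at least $Mn'/2$ conditionally independent terms. Hoeffding's inequality gives $\Pr(\Omega,\ |\hat f-\bar f|>\epsilon/2)\le2e^{-Mn'\epsilon^2/16}\le\delta/4$. Adding the bound of Lemma 5 completes the proof. ∎

### A.3 Proof of Theorem 3

#### Two kernels

Let $\mathsf e$ be the exponential law of mean one. For $h>0$, define a kernel on $[0,\infty)$ by
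$$
J_h(x,\cdot)=e^{-h}\delta_{x+h}+\mathsf e(\,\cdot\cap[0,h)).
$$
By the memoryless property, $J_h$ preserves $\mathsf e$ and $J_h^t=J_{th}$. For $X\sim\mathsf e$,
$$
\operatorname{Var}(J_hg(X))=e^{-2h}\operatorname{Var}(g(X)\mid X\ge h)\le e^{-h}\operatorname{Var}(g(X)).
$$
So $J_h$ satisfies AS2 whenever $h\ge4\rho$, since $e^{-2\rho}\le1-\rho$ for $\rho\le1/2$. The same holds for its adjoint $J_h^*$, which sends $x\ge h$ to $x-h$ and sends $x<h$ to a fresh draw from $\mathsf e$.

Put $q=S^{-1/25}$ and $h=\log(1/q)/t\ge4\rho$. We take $S$ large, so that $q\le1/4$. Let $\mu_0$ be uniform on $[0,1]$. Every $\mu_s$ will be equivalent to $\mu_0$, and every particle will have an absolutely continuous law, so null sets play no role.

By the isomorphism theorem for nonatomic standard probability spaces, we may identify $([0,1],\mu_s)$ with $[0,\infty)\times[0,1]$ under $\mathsf e\otimes\mathrm{Unif}$. We may also arrange that finitely many given disjoint sets become prescribed disjoint strips $I\times[0,1]$ of the same masses. Let $K_s$ apply $J_h$ or $J_h^*$ to the first coordinate and redraw the second uniformly. It satisfies AS2, and the two choices give the following constructions.

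**(Up)** Given disjoint sets $H,U$, there are a kernel $K_s$ and disjoint sets $H',U'$ with
$$K_s^t(x,H')=q1_H(x),\qquad K_s^t(x,U')=q1_U(x).$$
In particular $\mu_s(H')=q\mu_s(H)$ and $\mu_s(U')=q\mu_s(U)$. For any $p\le1/2$ there is also a set $F$, disjoint from $H'\cup U'$, with $K_s^t(x,F)=\mu_s(F)=p$ for all $x$. To see this, use $J_h$, shift the two strips by $th$, and take $F$ inside $[0,th)\times[0,1]$.

**(Down)** Given $T$ with $\mu_s(T)\le q/4$, there are a kernel $K_s$ and a set $T'$ with $\mu_s(T')=1/4$ and $K_s^t(x,T')=1$ on $T$. For any $p\le1$ there is also a set $F$ with $K_s^t(x,F)=\mu_s(F)=p$ for all $x$. To see this, use $J_h^*$ and place $T$ beyond $th+\log4$. Then take $T'=[\log4,\infty)\times[0,1]$ and $F=[0,\infty)\times[0,p]$.

#### Trap steps

Put $\Gamma=15N^2$ and $p=q/(2\Gamma^2)$. Suppose that after step $s$ we have sets $T',F$ with $\mu_s(T')\le1/4$ and $\mu_s(F)\le p$. A *trap step* sets $w_{s+1}$ equal to $\Gamma$ on $F$, to $q/2$ on $T'\setminus F$, and to a constant $c$ elsewhere. Normalization gives $0<c\le3/2$. With $T=T'\cup F$, we have
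$$
\mu_s(w_{s+1}^2)\le\Gamma^2p+\tfrac32\le2,\qquad\mu_{s+1}(T)\le\Gamma p+q/8\le q/4.
$$
Applying (Down) to $T$ supplies $K_{s+1}$ and the next sets $T',F$.

Call the particles *captured* if they all lie in the current $T'$. A trap step preserves capture. If at least one particle lies in $F$, then all resampled particles lie in $F$ with probability at least $1-\frac32N^2/\Gamma=0.9$, and capture follows.

The last step will always be a trap step with $F=\emptyset$ and with $q$ replaced by $e^{-t'h}$, where $t'$ is its number of transitions. If the particles are captured after step $S-1$, the indicator $f$ of the final $T'$ has $\hat f=1$ and $\pi(f)=1/4$. It remains to obtain capture by step $S-1$.

#### The case $N\le q^{-5}$

Start with $T'=F=\emptyset$ and use only trap steps. For $1\le s\le S-2$, condition on everything through the resampling of step $s$. With probability at least $0.9p$, the first particle then moves into $F$ and the next resampling selects only particles in $F$. Since $p\ge q^{21}/450=S^{-21/25}/450$, capture fails with probability at most $(1-0.9p)^{S-2}=o(1)$.

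#### The case $N>q^{-5}$

We build a hidden set that the particles never enter, but that supplies mass to the rest of the space. This gives a second, visible set an advantage in resampling, so that it keeps its particles while its true mass decays.

Put $m=q/4$. At step $s$ we have disjoint sets $H_s,U_s$ of $\mu_s$-masses $\alpha_s,\beta_s\le m$. We apply (Up) and set $H_{s+1}=H_s'$ and $U_{s+1}=U_s'$. The weight $w_{s+1}$ is constant on each of these two sets and on their complement, so it is determined by $\alpha_{s+1}$ and $\beta_{s+1}$. There are two phases.

1. Let $k=\lceil\log_2N\rceil$, $\mu_1=\mu_0$ and $\alpha_1=2^{-k}m$. Keep $U_s$ empty, and double $\alpha_s$ at each step until $\alpha_{k+1}=m$.
2. At step $k+1$, take for $U_{k+1}'$ the extra set supplied by (Up), with mass $qm$, and put $\beta_{k+1}=m$. From then on let $\alpha_{s+1}=m$ and $\beta_{s+1}=(1-m/4)\beta_s$. Throughout this phase, $\mu_s(U_s')=q\beta_s$.

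The weight is at most $2/q$ on $H_s'$, at most $1/q$ on $U_s'$, and at most $1$ elsewhere. Hence
$$\mu_s(w_{s+1}^2)=\mu_{s+1}(w_{s+1})\le3m/q+1<2.$$
With probability at least $1-N\alpha_1\ge1-m$, no initial particle lies in $H_1$. By (Up), no particle of step $s$ then lies in $H_s'$ during either phase. We work on this event.

In the second phase, the weight on $U_s'$ is $(1-m/4)/q$. Outside $H_s'\cup U_s'$ it is at most $(1-m)/(1-2qm)\le1-m/2$. The ratio of the two is at least $r/q$, where $r=1+m/4$.

Let $Z_s$ count the particles in $U_s'$, and put $z=qmN/32$. The first count $Z_{k+1}$ is binomial with mean $32z$. If $Z_s\ge z$, then $Z_{s+1}$ is conditionally binomial with mean at least
$$
Nq\,\frac{zr/q}{zr/q+N}\ge z\,\frac{1+m/4}{1+m/16}\ge z(1+m/8).
$$
In both cases, Chernoff's bound shows that the count is below $z$ with probability at most
$$
\exp(-zm^2/256)=\exp(-2^{-19}q^4N)\le\exp(-2^{-19}N^{1/5}).
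$$

After $O(q^{-1}\log N)$ steps in total, we have $\mu_s(U_s')\le p$. This number of steps is $O(S^{0.94})$, so it is below $S-2$ for large $S$. It is also $O(N^{1/5}\log N)$, and $N>S^{1/5}$. By a union bound, $U_s'$ still contains a particle with probability $1-o(1)$.

Now switch to trap steps, starting with $F=U_s'$ and $T'=\emptyset$. Capture has probability at least $0.9-o(1)$. All the $o(1)$ terms are uniform in $N$, $t$ and $\rho$ as $S\to\infty$, which proves the theorem. ∎

### A.4 Proof of Theorem 4

Put $L=\log(1/\mathcal E)$. Let $\mu_s$ be $\mathsf e$ conditioned on $[sL,\infty)$, and let $A=[SL,\infty)$. Each $L_2$ distance equals $1/\mathcal E$. In both parts, $K_s$ fixes every point below $sL$.

(a) Let $K_s(x,\cdot)=\mu_s$ for $x\ge sL$. At each step $0\le s<S$, given the past, no particle lands in $[(s+1)L,\infty)$ with probability at least
$$(1-\mathcal E)^N\ge e^{-2N\mathcal E}\ge1/S.$$
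After such a step no particle moves again. So a final particle lies in $A$ with probability at most $(1-1/S)^S\le1/e$.

(b) On $[sL,\infty)$, let $K_s$ be the translate of the kernel $J_{4\rho}$ from Appendix A.3. A transition increases the position by at most $4\rho$, so a line of descent gains at most $SL/2$. Reaching $A$ therefore requires an initial point in $[SL/2,\infty)$. This has probability at most $N\mathcal E^{S/2}$. ∎

### A.5 Proof of Corollary 1

Take $\delta=1/4$, $M=\lceil\log(16S)\rceil$, $\gamma=16$, $n=\lceil5a\gamma\rceil$, $t=\lceil t_0\rceil$ and $k=\lceil1/\rho\rceil$, with $R$ and $t_0$ as in Theorem 2. In steps $1,\dots,S-1$, an island draws a single point from its donor and runs $K_s$ from it. Its particles are the states at times $t,t+k,\dots,t+(n-1)k$.

We use the notation of Appendix A.2. Let $\psi_s(x)$ be the probability that a $K_s$-chain started at $x$ avoids $G_s$ at times $0,k,\dots,(n-1)k$. If $g$ vanishes on $G_s$, then $\mu_s(g)^2\le(1-\frac1{2a})\|g\|_s^2$, and so
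$$
\|K_s^kg\|_s^2\le e^{-2}\|g\|_s^2+(1-e^{-2})\mu_s(g)^2\le\Big(1-\frac{1-e^{-2}}{2a}\Big)\|g\|_s^2.
$$
Applying this $n$ times gives $\mu_s(\psi_s)\le\|K_s^k\psi_s\|_s\le e^{-n/(5a)}\le\kappa$.

Let $Q_s=\frac1n\sum_{j=0}^{n-1}K_s^{t+jk}$, which contracts centered functions by the factor $\lambda$. Redefine
$$
V_s=\frac n\kappa\big(|K_s^t\psi_s-\mu_s(\psi_s)|+|Q_sg_s-\mu_s(g_s)|\big).
$$
The bounds on $\|V_s\|_s$ and $\mu_s(g_s)$ are unchanged. For $s\ge1$, the right side of (A.4) now has conditional mean
$$\zeta_{u^-}(K_s^t\psi_s+nQ_sg_s)\le3\kappa+\kappa\zeta_{u^-}(V_s),$$
so Lemma 3 holds. Lemmas 4 and 5 use only Lemma 3 and the conditional independence of the islands. The proof of (A.6) holds with $Q_s$ in place of $K_s^t$.

In the last step, choose uniformly one island that has a donor, and draw one point from that donor. Move it by $K_S^t$, and then average $f$ over $T=\lceil32/(\rho\epsilon^2)\rceil$ consecutive states of a $K_S$-chain.

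Let $\varphi(x)$ be the probability that such an average, started at $x$, has error above $\epsilon$. By AS2, the stationary average has variance at most $2/(\rho T)$, so $\pi(\varphi)\le1/16$. The failure probability is at most
$$
\Pr(\Omega^c)+\pi(\varphi)+2\tilde m_S\big(|K_S^t\varphi-\pi(\varphi)|\big)\le\tfrac18+\tfrac1{16}+8n\Lambda\lambda\le\tfrac14.
$$
The work is at most $SM(t+nk)+T$ and the depth is at most $S(t+nk)+T$. Since $t+nk=O((a+\log b)/\rho)$, the corollary follows. ∎
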